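# Posterior Ratio Estimation from Prior Samples and Observations: The Minimax Exponent for Every Feature Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior ratio estimation compares two latent distributions using known likelihoods and samples from the two priors. However, prior samples are often costly, while noisy observations are plentiful. We determine how far observations can replace prior samples. Consider a log-linear ratio model with arbitrary bounded features on a box in $\mathbb R^d$, Gaussian or Poisson likelihoods, $N\ge0$ prior samples and $n$ observations. We prove that the minimax error is
$$(N+1)^{-1/2}\,T^{-2/(4+\kappa)+o(1)}\qquad\text{as } T=n/(N+1)\to\infty ,$$
where $\kappa$ is an explicit integer if the features are rational functions, and is infinite otherwise. Without prior samples, a polynomial rate is therefore possible if and only if the features are rational. Polynomial features of degree $k\ge2$ have the rate $n^{-2/(k+2)+o(1)}$. The optimal estimator is built from Padé approximants. The lower bound rests on a rigidity theorem: if $e^{g}$ and $e^{\sqrt2 g}$ both have factorially accurate rational approximations, then $g$ is rational.

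## 1 Introduction

Density ratio estimation (DRE) is based on the principle that comparing two distributions can be easier than learning either of them [21]. Liu, Zhang, Yi and Kolar [14] carried this principle to *latent* variables, such as the state of a machine seen through a noisy sensor. Their method, Posterior Ratio Estimation (PRE), fits a log-linear model to the ratio of two posteriors. It takes one observation from each population, the two likelihoods, and samples from the two priors. Its guarantees hold as the number of prior samples grows.

A prior sample is a noiseless view of the latent variable, so it requires a faithful simulator or a controlled experiment. Further sensor readings are usually far cheaper. One would like to know whether latent distributions can be compared from such readings, and how many readings a prior sample is worth.

One approach is to recover each prior by deconvolution and then divide. Under Gaussian noise, however, a prior can be recovered only at a logarithmic rate [6, 9, 24]. A direct method could be much faster, and for linear features this is known from work on measurement error [18]. To our knowledge, the optimal rate has not been determined even for cubic features of one variable.

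We find the minimax exponent for every bounded measurable feature function, in every dimension, and for every number of prior samples. The effective sample size is a weighted geometric mean,
$$(N+1)^{\frac{\kappa}{4+\kappa}}\;n^{\frac{4}{4+\kappa}} .$$
In one dimension, $\kappa$ counts the poles of a generic log-ratio in the model, with multiplicity, ignoring up to two poles at infinity. The only possible exponents are thus $\frac12,\frac25,\frac13,\frac27,\dots$ and $0$. Smoothness does not determine the exponent. Cauchy kernel features permit a polynomial rate from observations alone, whereas Gaussian kernel features do not.

## 2 Posterior Ratio Estimation with Many Observations

### 2.1 Problem Setting

The latent space is $\mathcal X=[-1,1]^d$. Densities on $\mathcal X$ are taken with respect to the uniform distribution $U$. There are two unknown priors $p(x)$ and $q(x)$. We are given

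- two likelihood functions $p(y|x)$ and $q(y|x)$;
- $N\ge0$ samples from each prior;
- $n\ge1$ observations $y_p^{(i)}$ and $y_q^{(i)}$ from each marginal $p(y)$ and $q(y)$.

All these draws are independent, and each observation has its own unseen latent value. We use two properties of the likelihoods. Below, $\alpha$ denotes a multi-index.

**Assumption 1.** There is a constant $C_0$ such that each likelihood satisfies the following.

(a) For every $\alpha$ there is a function $H_\alpha$ with $\mathbb E[H_\alpha(Y)|x]=x^\alpha$ and $\mathbb E[H_\alpha(Y)^2|x]\le C_0^{|\alpha|}|\alpha|!$ for all $x\in\mathcal X$.

(b) For any priors $u_0,u_1$, the corresponding marginals satisfy
$$\chi^2\big(u_1(y)\,\|\,u_0(y)\big)\le\sum_{\alpha\ne0}\frac{C_0^{|\alpha|}}{|\alpha|!}\big(\mathbb E_{u_1}x^\alpha-\mathbb E_{u_0}x^\alpha\big)^2 .$$

**Proposition 1.** *Let $z(x)$ be an invertible affine map. Assumption 1 holds if $Y|x\sim\mathcal N(z(x),\Sigma)$ with $\Sigma$ nonsingular. It also holds if $Y|x$ has independent Poisson coordinates with mean vector $z(x)$, where $z(\mathcal X)\subset(0,\infty)^d$.*

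This is a standard calculation, given in Supplement A.

### 2.2 Posterior Ratio Model and Its Index

Let $f:\mathcal X\to\mathbb R^s$ be bounded and measurable, with $1,f_1,\dots,f_s$ linearly independent in $L^2(U)$. The model is
$$p(x)=\frac{\exp\langle\delta,f(x)\rangle}{Z(\delta)}\,q(x),\qquad\text{so that}\qquad \frac{p(x|y_p)}{q(x|y_q)}\propto\frac{p(y_p|x)}{q(y_q|x)}\exp\langle\delta,f(x)\rangle. \tag{1}$$
An estimate $\hat\delta$ gives the log posterior ratio, modulo constants, for all pairs $(y_p,y_q)$ at once. The uniform error is of order $\|\hat\delta-\delta\|$. If the two likelihoods are the same Gaussian and $f$ includes the linear features, (1) is the model of [14] after a known shift of $\delta$.

Fix a closed ball $\Delta\subset\mathbb R^s$ of positive radius and a number $\gamma\in(0,1)$. The minimax risk is
$$\mathcal R(N,n):=\inf_{\hat\delta}\ \sup_{\delta\in\Delta,\ q\ge\gamma}\ \mathbb E\|\hat\delta-\delta\| .$$
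No smoothness of the priors is assumed.

Suppose every $f_i$ agrees almost everywhere with a rational function. Write $f_i=F_i/D$, where the real polynomials $D,F_1,\dots,F_s$ have no common factor, and define the **index**
$$\kappa:=\max\{\deg D,\ \deg F_1-2,\ \dots,\ \deg F_s-2\}. \tag{2}$$
If some $f_i$ is not rational, set $\kappa:=\infty$.

### 2.3 The Padé Estimator

Let $\kappa<\infty$. Put $\phi=(1,f)$ and $g_\theta=\langle\theta,\phi\rangle$. If $\delta^*$ is the true parameter, then $p/q=e^{g_{\theta^*}}$ with $\theta^*=(-\log Z(\delta^*),\delta^*)$. This point lies in $\Theta:=[-b_0,b_0]\times\Delta$, where $b_0=\sup_{\delta\in\Delta,x}|\langle\delta,f(x)\rangle|$.

Observations give unbiased estimates of the expectations of polynomials. For $A=\sum_\alpha A_\alpha x^\alpha$, let
$$\tilde{\mathbb E}_p[A]:=\sum_\alpha A_\alpha\,\frac1n\sum_{i=1}^nH_\alpha(y_p^{(i)}),$$
and define $\tilde{\mathbb E}_q$ likewise. Let $\hat{\mathbb E}_p$ and $\hat{\mathbb E}_q$ denote averages over the prior samples, taken to be zero if $N=0$.

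The ratio itself is not a polynomial. We approximate it by a quotient of polynomials, and assign the numerator to one population and the denominator to the other. The diagonal Padé approximant of $e^t$ is $\Pi_j(t)/\Pi_j(-t)$, where [1]
$$\Pi_j(t)=\sum_{i=0}^j\frac{t^i}{i!}\prod_{l=0}^{i-1}\frac{j-l}{2j-l},$$
$$\rho_j(t):=e^t\,\Pi_j(-t)-\Pi_j(t)=\frac{(-1)^jt^{2j+1}}{(2j)!}\int_0^1u^j(1-u)^je^{tu}\,du. \tag{3}$$
Let $\Psi_j(t)=\int_0^t\Pi_j$ and $\Omega_j(t)=\int_0^t\rho_j$. For odd $j$, put $w=D^{j+1}\ge0$. Then $w\Psi_j(\pm g_\theta)$ are polynomials in $x$, so we can define
$$\hat\ell(\theta):=\tilde{\mathbb E}_p[w\Psi_j(-g_\theta)]+\tilde{\mathbb E}_q[w\Psi_j(g_\theta)]+\hat{\mathbb E}_q[w\Omega_j(g_\theta)]. \tag{4}$$
Let $\hat\theta$ be a measurable minimizer of $\hat\ell$ over $\Theta$, and let $\hat\delta$ consist of its last $s$ coordinates. Prior samples enter only through the Padé remainder. Write $\ell$ for (4) with all three terms replaced by true expectations.

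**Proposition 2.** *There are constants $j_0$ and $C$ such that $\ell(\theta)-\ell(\theta^*)\ge C^{-j}\|\theta-\theta^*\|^2$ for all odd $j\ge j_0$ and all $\theta\in\Theta$.*

*Proof.* By (3),
$$\nabla\ell(\theta)=\mathbb E_q\big[w\,\Pi_j(-g_\theta)\,(e^{g_\theta}-e^{g_{\theta^*}})\,\phi\big].$$
The products in the definition of $\Pi_j$ are at most $2^{-i}$ and tend to $2^{-i}$. Hence $\Pi_j(t)\to e^{t/2}$ locally uniformly. For large $j$ this gives
$$\langle\nabla\ell(\theta),\theta-\theta^*\rangle\ge c\,\mathbb E_U[w\,(g_\theta-g_{\theta^*})^2].$$
Choose a ball in $\mathcal X$ on which $|D|$ is bounded away from zero. The coordinates of $\phi$ are rational, so they remain linearly independent on this ball. The right side is therefore at least $C^{-j}\|\theta-\theta^*\|^2$. Integrate along the segment from $\theta^*$ to $\theta$. ∎

### 2.4 Relationship with Density Ratio Estimation and Measurement Error Models

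The Kullback–Leibler Importance Estimation Procedure (KLIEP) [20] and PRE [14] use noiseless samples. Givens, Liu and Reeve [10] allow missing samples.

Model (1) is the case-control form of logistic regression [16], so the closest earlier work concerns logistic regression with measurement error. Stefanski and Carroll [18] obtain unbiased estimating equations for linear features. Tsiatis and Ma [23] give a general semiparametric construction and demonstrate it on a quadratic model. Carroll and Wand [7] use validation data, which correspond to prior samples. For nonlinear regression with errors in variables, Taupin [22] and Butucea and Taupin [4] prove upper bounds, and [4] asks whether the rate $n^{-1/2}$ is always attainable. These works do not give matching bounds for general features.

Several of our ingredients are borrowed. Weighting a score so that it can be estimated without bias is the idea of weighted corrected scores [12, 17, 19], and weights that clear denominators appear in [4]. Combining polynomial approximation with unbiased moment estimates goes back to [5, 13]. Our lower bound starts from the duality between two-point bounds and bias–variance tradeoffs [8, 15]. The new elements are the Padé objective and the two approximation theorems of Section 4.

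## 3 Minimax Rate and Optimality of $\hat\delta$

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $L^1(U)$ norm. For a polynomial $A$, let $[A]_t:=\sum_\alpha|A_\alpha|t^{|\alpha|}$ and $[A]:=[A]_1$. The positive constants $c,C$ may change from line to line. They may depend on the fixed ingredients of the problem, but never on $N$, $n$, or the degrees $j$ and $m$.

### 3.1 The Minimax Exponent

**Theorem 1.** *Suppose Assumption 1 holds. As $T:=n/(N+1)\to\infty$, uniformly in $N\ge0$,*
$$\mathcal R(N,n)=(N+1)^{-1/2}\;T^{-\frac{2}{4+\kappa}+o(1)},$$
*where $2/(4+\infty)=0$. If $\kappa<\infty$, the $o(1)$ term is $O(1/\log\log T)$, and the Padé estimator attains the bound.*

The upper bound follows from Theorem 2 below. The lower bound is proved in Section 4.

### 3.2 Risk of $\hat\delta$

**Theorem 2.** *Suppose Assumption 1 holds and $\kappa<\infty$. For all odd $j\ge j_0$, all $\delta^*\in\Delta$ and all $q\ge\gamma$,*
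$$\mathbb E\|\hat\delta-\delta^*\|\le C^j\left(\frac{j^{-2j}}{\sqrt{N+1}}+\frac{j^{\kappa j/2}}{\sqrt n}\right). \tag{5}$$
*Moreover, $\mathcal R(N,n)\le C(N+1)^{-1/2}$ for every $f$, rational or not.*

The proof is in Supplement B. Take $j$ to be the largest odd integer with $j^j\le T^{1/(4+\kappa)}$. Then $j^j\ge C^{-j}T^{1/(4+\kappa)}$ and $j=O(\log T/\log\log T)$, so (5) gives the upper bound in Theorem 1.

If a Taylor polynomial replaces the Padé approximant, the remainder has size $j^{-j}$ instead of $j^{-2j}$. The same balance then gives only the exponent $1/(2+\kappa)$.

## 4 The Dual Problem and the Lower Bound

For a bounded measurable $g:\mathcal X\to\mathbb R$, define
$$\sigma_m(g):=\inf\frac{\|Ae^g-B\|_1}{[A]},\qquad \omega_m(g):=\inf\frac{\|Ae^g-B\|_1+m^{-m/2}\big([A]_{\sqrt m}+[B]_{\sqrt m}\big)}{[A]} .$$
Both infima are over real polynomials $A\ne0$ and $B$ of degree at most $m$. The two terms in $\omega_m$ represent the bias and the standard error of the estimating equation $\tilde{\mathbb E}_p[A]=\tilde{\mathbb E}_q[B]$. No estimator can do substantially better than this tradeoff.

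**Proposition 3.** *Suppose Assumption 1 holds and $T\le m^m$. Then for every $\delta\in\Delta$,*
$$\mathcal R(N,n)\ge C^{-m}(N+1)^{-1/2}\,\omega_m(\langle\delta,f\rangle).$$

The next two theorems bound $\omega_m$ from below, for rational and for non-rational functions.

**Theorem 3.** *Let $g=F/D$ be bounded on $\mathcal X$, with $F$ and $D$ coprime, and let $\kappa=\max\{\deg D,\deg F-2\}$. Then*
$$\omega_m(g)\ge C^{-m}m^{-2m/(4+\kappa)} .$$

**Theorem 4 (Rigidity).** *Let $g:\mathcal X\to\mathbb R$ be bounded and measurable. Suppose that for some $\beta>0$ and infinitely many $m$,*
$$\max\{\sigma_m(g),\ \sigma_m(\sqrt2\,g)\}\le m^{-\beta m}.$$
*Then $g$ agrees almost everywhere with a rational function.*

The proofs are in Supplements C, D and E. Theorem 3 uses a Wronskian, a device familiar from zero estimates in transcendence theory. Theorem 4 is related to Gonchar's principle that fast rational approximation forces single-valued continuation [11]. One exponential would not suffice in Theorem 4, as $g=\log(2+x)$ shows.

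*Proof of the lower bound in Theorem 1.* Let $m$ be the smallest integer with $m^m\ge T$. Then $m^m\le emT$ and $C^m=T^{O(1/\log\log T)}$.

Suppose $\kappa<\infty$, and put $F_\delta=\sum_i\delta_iF_i$. For each irreducible factor of $D$, the vectors $\delta$ for which it divides $F_\delta$ form a proper subspace. So do the vectors with $\deg F_\delta<\max_i\deg F_i$. Choose $\delta\in\Delta$ outside these finitely many subspaces. Theorem 3 applies to $F_\delta/D$ with the index (2), and Proposition 3 gives the result.

Suppose $\kappa=\infty$, say with $f_1$ not rational. Let $\delta_0$ be the center of $\Delta$ and let $\tau$ be half its radius. The functions
$$g_0=\langle\delta_0,f\rangle,\qquad g_1=g_0+\tau f_1,\qquad g_2=g_0+\sqrt2\,\tau f_1$$
all correspond to parameters in $\Delta$. Since $\omega_m\ge\sigma_m$, it suffices to show that $\max_i\sigma_m(g_i)\ge m^{-o(m)}$.

If this fails, then for some $\beta>0$ and infinitely many $m$ there are polynomials $A_i,B_i$ of degree at most $m$, with $[A_i]=1$, such that $E_i=A_ie^{g_i}-B_i$ satisfies $\|E_i\|_1\le m^{-\beta m}$. For $i=1,2$,
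$$A_iB_0\,e^{g_i-g_0}-A_0B_i=A_0E_i-A_iE_0\,e^{g_i-g_0}.$$
The standard inequalities (P2) in the supplement give $[B_0]\ge C^{-m}$ and $[A_iB_0]\ge C^{-m}$ for large $m$. Hence $\sigma_{2m}(\tau f_1)$ and $\sigma_{2m}(\sqrt2\tau f_1)$ are both at most $C^mm^{-\beta m}$. Theorem 4, with $\beta/3$ in place of $\beta$, shows that $f_1$ is rational. This is a contradiction. ∎

## 5 Examples and Applications

### 5.1 Application: Choosing the Feature Function

The table lists consequences of Theorem 1, omitting factors $T^{o(1)}$.

| Features | $\kappa$ | Error when $N=0$ | Effective sample size $\mathcal R^{-2}$ when $N\ge1$ |
|---|---|---|---|
| Linear or quadratic | $0$ | $n^{-1/2}$ | $n$ |
| Cubic | $1$ | $n^{-2/5}$ | $N^{1/5}n^{4/5}$ |
| Polynomial of degree $k\ge2$ | $k-2$ | $n^{-2/(k+2)}$ | $N^{\frac{k-2}{k+2}}n^{\frac4{k+2}}$ |
| $s$ Cauchy kernels $(1+\lVert x-c_i\rVert^2)^{-1}$ | $2s$ | $n^{-1/(s+2)}$ | $N^{\frac s{s+2}}n^{\frac2{s+2}}$ |
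| Gaussian kernels, Fourier features, histogram bins, splines with interior knots | $\infty$ | no polynomial rate | $N$ |

The quadratic features suggested in [14] thus have a special status. Polynomials of degree at most two are the only features for which an observation is worth as much as a prior sample, at the level of exponents. For the features in the last row, even $n=N^{100}$ observations leave the error at $N^{-1/2+o(1)}$.

### 5.2 Application: Logistic Regression with Measurement Error

Draw a label $L$ by a fair coin. Draw $x$ from $p$ if $L=1$ and from $q$ otherwise. Then $L|x$ follows a logistic model with linear predictor $g_{\theta^*}(x)$. From our data one can simulate $n$ independent pairs $(L,y)$ and $N$ validation triples $(L,x,y)$.

The lower bound of Theorem 1 therefore applies to logistic regression with an unknown intercept and an unknown covariate distribution. In particular, with Gaussian measurement error and no validation data, no estimator of a cubic logistic model has worst-case error smaller than $n^{-2/5-o(1)}$.

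## 6 Conclusions

We determined the minimax exponent for comparing two latent distributions through a log-linear ratio, for all bounded features and any number of prior samples. Observations improve the polynomial rate exactly when the features are rational, and a Padé objective then attains the optimal exponent. The theorem assumes a correctly specified ratio and a bounded latent space. It does not identify the subpolynomial factor, which may matter at practical sample sizes.

# Supplementary Material

We use three classical facts about real polynomials $A,B$ of degree at most $m$, where $m\ge1$.

**(P1)** For measurable $S\subset\mathcal X$ with $U(S)>0$,
$$\sup_{\mathcal X}|A|\le[A]\le(C/U(S))^m\sup_S|A|.$$
This combines the multivariate Remez inequality [3] with the coefficient bound $[A]\le C^m\sup_{\mathcal X}|A|$.

**(P2)** $[A]\le C^m\|A\|_1$ and $[A][B]\le C^m[AB]$. Both follow from (P1), which shows that $|A|\ge C^{-m}[A]$ outside a set of $U$-measure at most $1/3$.

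**(P3)** On $[-1,1]$, $\sup|A'|\le m^2\sup|A|\le Cm^4\|A\|_1$. These are the Markov and Nikolskii inequalities [2].

## A Proof of Proposition 1

In the Gaussian case, whiten so that $\Sigma=I$. A fixed affine substitution turns a monomial of degree $k$ into a polynomial of degree at most $k$ whose absolute coefficients sum to at most $C^k$. So it suffices to prove (a) for monomials in $z$, and by independence for one coordinate. Hermite polynomials and falling factorials are unbiased for $z^k$ in the Gaussian and Poisson cases respectively. Their second moments are
$$\sum_i\binom ki^2i!\,z^{2k-2i}\le k!\,(1+z^2)^k,\qquad \sum_i\binom ki^2i!\,z^{2k-i}\le k!\,(z+z^2)^k .$$

For (b) we follow the moment comparison in [24]. Let $l_z$ be the density of $Y$ when its mean is $z$. There is a bounded vector $\lambda$ with $u_0(y)\ge c\,l_\lambda(y)$. In the Gaussian case take $\lambda=\mathbb E_{u_0}z$ and apply Jensen's inequality. In the Poisson case take $\lambda_i=\min_{\mathcal X}z_i$. Direct computation gives
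$$\int\frac{l_zl_{z'}}{l_\lambda}=\exp\sum_i\frac{(z_i-\lambda_i)(z_i'-\lambda_i)}{v_i},$$
where $v_i=1$ in the Gaussian case and $v_i=\lambda_i$ in the Poisson case. Put $\mu_{\alpha}=\mathbb E_{u_1}x^{\alpha}-\mathbb E_{u_0}x^{\alpha}$. Expanding the exponential yields
$$\chi^2\le C\sum_\alpha\frac{\big((\mathbb E_{u_1}-\mathbb E_{u_0})(z-\lambda)^\alpha\big)^2}{\alpha!\,v^\alpha}\le C\sum_\alpha\frac{C^{|\alpha|}}{|\alpha|!}\sum_{0<|\alpha'|\le|\alpha|}\mu_{\alpha'}^2 .$$
Exchange the sums and use $\sum_{|\alpha|\ge k}C^{|\alpha|}/|\alpha|!\le e^{dC}(dC)^k/k!$. ∎

## B Proof of Theorem 2

Since $\hat\ell(\hat\theta)\le\hat\ell(\theta^*)$ and $\Theta$ is convex, Proposition 2 gives
$$\|\hat\theta-\theta^*\|\le C^j\sup_\Theta\|\nabla(\hat\ell-\ell)\|. \tag{6}$$
The gradient equals
$$-(\tilde{\mathbb E}_p-\mathbb E_p)[w\phi\,\Pi_j(-g_\theta)]+(\tilde{\mathbb E}_q-\mathbb E_q)[w\phi\,\Pi_j(g_\theta)]+(\hat{\mathbb E}_q-\mathbb E_q)[w\phi\,\rho_j(g_\theta)].$$

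**The first two terms.** Let $b=\deg D$ and $a=\max\{b,\deg F_1,\dots,\deg F_s\}$, so that $\kappa=\max\{b,a-2\}$. For $0\le i\le j$, each coordinate of
$$w\phi g_\theta^i=(D\phi)(Dg_\theta)^iD^{j-i}$$
is a polynomial of degree at most $k_i:=a+ia+(j-i)b\le2aj$. Its norm $[\cdot]$ is at most $C^j$, uniformly on $\Theta$. By Assumption 1(a), for either population,
$$\mathbb E\sum_{|\alpha|\le k_i}\big|(\tilde{\mathbb E}-\mathbb E)x^\alpha\big|\le C^{j}\sqrt{k_i!/n}\le C^jj^{k_i/2}n^{-1/2}.$$
The coefficient of $t^i$ in $\Pi_j$ is at most $1/i!\le e^jj^{-i}$. Also
$$k_i-2i=a+i(a-2)+(j-i)b\le a+\kappa j.$$
Summing over $i$ bounds the expected supremum of the first two terms by $C^jj^{\kappa j/2}n^{-1/2}$.

**The third term.** Expand $g_\theta^k$ into $(s+1)^k$ products of coordinates of $\theta$ and $\phi$. Bounding the variance of each resulting average gives
$$\mathbb E\sup_\Theta\big\|(\hat{\mathbb E}_q-\mathbb E_q)[w\phi g_\theta^k]\big\|\le C^{k+1}\sup_{\mathcal X}|w|\;(N+1)^{-1/2}. \tag{7}$$
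For $N=0$ this holds by boundedness. By (3), the power series of $\rho_j$ starts at $t^{2j+1}$, and the coefficient of $t^{2j+1+k}$ is at most $1/((2j)!\,k!)$ in absolute value. The third term therefore contributes at most $C^jj^{-2j}(N+1)^{-1/2}$. With (6), this proves (5).

**General features.** If $N=0$, output any point of $\Delta$. Otherwise minimize $-\hat{\mathbb E}_p[g_\theta]+\hat{\mathbb E}_q[e^{g_\theta}]$ over $\Theta$. The population gradient is $\mathbb E_q[(e^{g_\theta}-e^{g_{\theta^*}})\phi]$, and $\mathbb E_q[\phi\phi^\top]\succeq cI$. Hence (6) holds with a fixed constant in place of $C^j$. Apply (7) with $w=1$ to both populations and sum the exponential series. This gives the risk bound $C(N+1)^{-1/2}$. ∎

## C Proof of Proposition 3

Fix any bounded density $q_0$ with $\inf q_0>\gamma$, for example $q_0=1$. Write $r=e^{\langle\delta,f\rangle}$ and $\omega=\omega_m(\langle\delta,f\rangle)$. Taking $A=1$ and $B=0$ shows that $\omega\le C$. Put
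$$\eta=C_1^{-m}(N+1)^{-1/2},$$
where $C_1$ will be chosen large. Choose $\delta'\in\Delta$ with $\|\delta'-\delta\|=c\eta\omega$, and let $r'=e^{\langle\delta',f\rangle}$. For a small enough constant $c$, the function $v=(r'-r)q_0$ satisfies $|v|\le\eta\omega$.

**Constructing the perturbation.** Consider triples $(E,A,B)$, where $E\in L^1(U)$ and $A,B$ are polynomials of degree at most $m$. Give them the norm
$$\|E\|_1+m^{-m/2}([A]_{\sqrt m}+[B]_{\sqrt m}).$$
On the subspace $E=Ar-B$, the functional $\mathbb E_U[Av]$ has norm at most $\eta$, by the definition of $\omega$. Extend it by the Hahn–Banach theorem. We obtain a function $h$ with $|h|\le\eta$, and numbers $a_\alpha,b_\alpha$ of absolute value at most $\eta m^{(|\alpha|-m)/2}$, such that
$$\mathbb E_U[Av]=\mathbb E_U[h(Ar-B)]+\sum_\alpha(a_\alpha A_\alpha+b_\alpha B_\alpha)$$
for all $A,B$. Take one of $A,B$ to be a monomial and the other to be zero. Both $u=h$ and $u=rh-v$ then satisfy
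$$|u|\le C\eta,\qquad |\mathbb E_U[x^\alpha u]|\le C\eta\,m^{(|\alpha|-m)/2}\quad\text{for all }\alpha. \tag{8}$$
For $|\alpha|>m$, the second bound follows from the first.

**The two hypotheses.** The first has parameter $\delta'$ and priors $q_0$ and $p_0\propto r'q_0$. The second has parameter $\delta$ and priors
$$q_1\propto q_0+h,\qquad p_1\propto r(q_0+h)=r'q_0+(rh-v).$$
For large $C_1$ we have $q_1\ge\gamma$, so both belong to the model. By (8) with $\alpha=0$, the normalizing constants change by at most $C\eta m^{-m/2}$. Thus $q_1-q_0$ and $p_1-p_0$ also satisfy (8).

One prior sample has $\chi^2$-divergence at most $C\eta^2$ between the hypotheses. By Assumption 1(b), one observation has $\chi^2$-divergence at most
$$C\eta^2m^{-m}\sum_\alpha\frac{(C_0m)^{|\alpha|}}{|\alpha|!}\le C^m\eta^2m^{-m}.$$
Since $n\le(N+1)m^m$, the Kullback–Leibler divergence of the full data is at most $C^m\eta^2(N+1)$. For large $C_1$ this is at most $1/2$, and so is the total variation distance by Pinsker's inequality. Le Cam's two-point bound gives $\mathcal R(N,n)\ge\|\delta-\delta'\|/4$. ∎

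## D Proof of Theorem 3

Since $[A]_{\sqrt m}\ge[A]$, we always have $\omega_m\ge m^{-m/2}$. We may therefore assume that $\kappa\ge1$ and that $m$ is large. Let $b=\deg D$ and $k=\deg F-b$.

**Step 1: Reduction to one variable.** An invertible affine substitution changes $[A]_t$ by a factor between $C^{-m}$ and $C^m$, uniformly in $t\ge1$. It therefore suffices to prove the theorem after composing $g$ with an invertible affine map of $\mathcal X$ into itself.

Choose linear coordinates $x=(z,x')$ in which the degrees of $F$ and $D$ in $z$ equal their total degrees. Their leading coefficients in $z$ are then constants. The resultant of $F$ and $D$ is a nonzero polynomial in $x'$. If $b>0$, so is the discriminant of the squarefree part of $D$. Take an interior point at which neither these polynomials nor $D$ vanish, and rescale a small box around it to $\mathcal X$.

Now, for every $x'$, the function $g(\cdot,x')$ has distinct complex poles $z_i(x')$ with $|z_i|>4$. They vary continuously and have fixed orders $k_i$, with $\sum_ik_i=b$. By compactness, all constants below are uniform in $x'$.

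We will prove that for each $x'$ and all univariate $A,B$ of degree at most $m$,
$$\varepsilon:=\|Ae^g-B\|_1+m^{-m/2}([A]_{\sqrt m}+[B]_{\sqrt m})\ \ge\ C^{-m}m^{-2m/(4+\kappa)}[A]. \tag{9}$$
For multivariate $A,B$, apply (9) on each line and average over $x'$. Restriction to a line does not increase $[\cdot]_{\sqrt m}$. The average of $[A(\cdot,x')]$ is at least $\|A\|_1\ge C^{-m}[A]$. Hence (9) implies the theorem.

**Step 2: A small Wronskian.** Normalize $[A]=1$, so that $\varepsilon\ge m^{-m/2}$. We may assume $\varepsilon\le\frac12\|Ae^g\|_1$, since otherwise (9) follows from (P2). Then $C^{-m}\le[B]\le C^m$.

The function $E=Ae^g-B$ is analytic and bounded by $C^m$ on $|z|\le4$. On $[-1,1]$, its Taylor polynomial of degree $m^2$ approximates it, together with its derivative, to within $C^m2^{-m^2}\le C^m\varepsilon$. Applying (P3) to this Taylor polynomial gives $|E|+|E'|\le C^m\varepsilon$ on $[-1,1]$.

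Define
$$G:=AB,\qquad W:=D^2(AB'-A'B-g'AB)=D^2(A'E-AE'+g'AE).$$
Both are polynomials of degree at most $2m+C$. The second expression for $W$ bounds it on $[-1,1]$, and the first bounds $[W]_{\sqrt m}$. Using (P1), (P2) and $[A]_{\sqrt m}[B]_{\sqrt m}\le m^m\varepsilon^2$, we obtain
$$[W]\le C^m\varepsilon,\qquad [G]_{\sqrt m}+[W]_{\sqrt m}\le C^mm^m\varepsilon^2,\qquad [G]\ge C^{-m}. \tag{10}$$

**Step 3: Near a pole, $W$ controls $G$.** For a nonzero polynomial $P=P_*\prod_\zeta(z-\zeta)$, define the Mahler measures
$$M_P(z_0,t):=|P_*|\prod_\zeta\max\{t,|\zeta-z_0|\},\qquad M_P(t):=M_P(0,t).$$
We have $M_P(t)\le[P]_t\le2^{\deg P}M_P(t)$, and $\log M_P(t)$ is convex in $\log t$. Changing $t$ by a constant factor changes $M_P(z_0,t)$ by a factor of at most $C^{\deg P}$.

For any $\zeta$, the average of $\max\{t,|\zeta-z_0|\}/|z-\zeta|$ over the annulus $t/2\le|z-z_0|\le t$ is at most $16$. Summing over the roots of $G$, we find a point $z$ in the annulus with
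$$\sum_\zeta\frac{\max\{t,|\zeta-z_0|\}}{|z-\zeta|}\le32m .$$
At this point $|A'/A|+|B'/B|\le32m/t$ and $|G(z)|\ge e^{-32m}M_G(z_0,t)$. Consequently, if $|g'|\ge64m/t$ on the annulus, then
$$|W(z)|\ge\frac{32m}{t}\,|D(z)|^2\,e^{-32m}M_G(z_0,t). \tag{11}$$

Near $z_i$ we have $|g'|\ge c|z-z_i|^{-k_i-1}$. So (11) applies with $z_0=z_i$ and $t$ a small constant multiple of $m^{-1/k_i}$. Here $|z|\le C$ and $|D(z)|\ge c/m$. By (10),
$$M_G(z_i,m^{-1/k_i})\le C^m\varepsilon. \tag{12}$$
If $k\ge3$, then $|g'|\ge c|z|^{k-1}$ for large $|z|$. So (11) also applies with $z_0=0$ and $t$ a large constant multiple of $m^{1/k}$. In that case $W\ne0$ and
$$M_G(m^{1/k})\le C^mM_W(m^{1/k}). \tag{13}$$

**Step 4: Counting roots.** Take disjoint discs of a fixed radius around the $z_i$, and let $\nu_i$ be the number of roots of $G$ in the $i$th disc. Roots outside this disc satisfy $|\zeta-z_i|\ge c\max\{1,|\zeta|\}$, and roots inside it are bounded. Thus
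$$M_G(z_i,m^{-1/k_i})\ge C^{-m}m^{-\nu_i/k_i}M_G(1).$$
Since $M_G(1)\ge C^{-m}$, (12) gives $m^{\nu_i}\ge C^{-m}\varepsilon^{-k_i}$. These roots force $G$ to grow. For $0\le\tau\le1/2$,
$$M_G(m^\tau)\ge C^{-m}m^{\tau\sum_i\nu_i}M_G(1)\ge C^{-m}\varepsilon^{-b\tau}. \tag{14}$$

If $k\le2$, then $\kappa=b$. Combining (14) at $\tau=1/2$ with (10) gives $\varepsilon^{-b/2}\le C^mm^m\varepsilon^2$, which is (9).

If $k\ge3$, then $\kappa=b+k-2$. By (14), (13), log-convexity and (10),
$$\varepsilon^{-b/k}\le C^mM_W(1)^{1-2/k}M_W(\sqrt m)^{2/k}\le C^m\varepsilon^{1-2/k}(m^m\varepsilon^2)^{2/k}.$$
Hence $\varepsilon^{b+k+2}\ge C^{-m}m^{-2m}$, which is again (9). ∎

## E Proof of Theorem 4

The irrationality of $\sqrt2$ will force the zeros and poles of an approximant to $e^g$ to cancel within small clusters. Only boundedly many clusters can affect its logarithm, and each contributes approximately a rational function of bounded degree.

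**Step 1: Pointwise approximation.** Suppose $[A]=1$ and $\|Ae^g-B\|_1\le2m^{-\beta m}$. By (P1), $|A|>m^{-\beta m/4}$ outside a set of measure $Cm^{-\beta/4}$. Also $|Ae^g-B|\le m^{-3\beta m/4}$ outside a set of measure $2m^{-\beta m/4}$. The same applies to $\sqrt2g$.

Put $\lambda=\beta/32$ and pass to a subsequence along which the exceptional measures are summable. By the Borel–Cantelli lemma, there are quotients $R_1,R_2$ of real polynomials of degree at most $m$ with the following property.

> $(*)$ For almost every $x$ and all sufficiently large $m$ in the subsequence, both denominators are nonzero at $x$, and
> $$|R_1(x)-e^{g(x)}|\le m^{-16\lambda m},\qquad |R_2(x)-e^{\sqrt2g(x)}|\le m^{-16\lambda m}.$$

In Steps 2–4 we take $d=1$. We show that $(*)$ makes $g$ rational, with numerator and denominator degrees bounded by a number $k_0$ depending only on $\lambda$. Throughout, $m$ is large.

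**Step 2: A small logarithmic derivative.** Let $\mathcal Z\subset\mathbb C$ be the set of zeros and poles of $R_1$ and $R_2$, so $|\mathcal Z|\le4m$. Let $\nu_i(\zeta)$ be the order of $R_i$ at $\zeta$, negative at poles. Define
$$H=\sqrt2\log|R_1|-\log|R_2|,\qquad h(z)=\sum_{\zeta\in\mathcal Z}\frac{\sqrt2\nu_1(\zeta)-\nu_2(\zeta)}{z-\zeta}=\frac{V(z)}{V_0(z)},$$
where $V_0=\prod_{\zeta\in\mathcal Z}(z-\zeta)/\max\{1,|\zeta|\}$. The polynomials $V,V_0$ are real and have degree at most $4m$. On the real line outside $\mathcal Z$, $H'=h$.

By $(*)$, $|H|\le Cm^{-16\lambda m}$ on a set $S$ with $U(S)\ge1/2$. The interval $[-1,1]$ splits into at most $8m+1$ intervals, inside each of which $H$ is smooth and monotone. Hence $\int_S|h|\le Cm\cdot m^{-16\lambda m}$. Since $|V_0|\le2^{4m}$ on $[-1,1]$, we get $|V|\le C^mm^{-16\lambda m}$ on at least half of $S$. Then (P1) gives $[V]\le C^mm^{-16\lambda m}$.

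For all complex $z$ and $\zeta$,
$$\frac{|z-\zeta|}{\max\{1,|\zeta|\}}\ge\frac{\min\{1,|z-\zeta|\}}{1+|z|}.$$
Therefore, for $|z|\le m^\lambda+1$,
$$|h(z)|\le\frac{C^mm^{-8\lambda m}}{\Lambda(z)},\qquad \Lambda(z):=\prod_{\zeta\in\mathcal Z}\min\{1,|z-\zeta|\}. \tag{15}$$

**Step 3: Zeros and poles cancel locally.** For any center $\xi$ and any $t>0$, there is a radius $t'\in[t,2t]$ such that
$$\Lambda(z)\ge C^{-m}\prod_{\zeta\in\mathcal Z}\min\big\{1,\max\{t,|\zeta-\xi|\}\big\}\qquad\text{whenever }|z-\xi|=t'. \tag{16}$$
Indeed, with $u=|\zeta-\xi|$ we have $|z-\zeta|\ge|u-t'|$. The average of $\log^+(\max\{t,u\}/|u-t'|)$ over $t'\in[t,2t]$ is bounded by an absolute constant. Summing over $\zeta$ gives (16) for some $t'$.

Put $\varrho=m^{-\lambda}$. Call a point $\xi\in\mathcal Z$ with $|\xi|\le m^\lambda$ *heavy* if more than $\lambda m$ points of $\mathcal Z$ lie at distance less than $\varrho$ from it. Otherwise call it *light*. Let $\xi_1,\dots,\xi_J$ be a maximal set of heavy points at mutual distances at least $2\varrho$. Their open $\varrho$-discs are disjoint, so $J\le4/\lambda$. Draw circles as follows.

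- Around each $\xi_l$, draw a *large* circle satisfying (16) with $t=2\varrho$. These circles enclose all heavy points. On them, $\Lambda\ge C^{-m}m^{-4\lambda m}$.
- Around each light point, draw a *small* circle satisfying (16) with $t=m^{-3}$. On these circles, $\Lambda\ge C^{-m}m^{-3\lambda m}\varrho^{4m}=C^{-m}m^{-7\lambda m}$.

The circles avoid $\mathcal Z$, and their total length tends to zero. By (15), $|h|\le C^mm^{-\lambda m}\le m^{-2}$ on all of them.

Order the corresponding open discs arbitrarily. Define a *cell* to be a disc with the closures of all earlier discs removed. Each heavy or light point lies in exactly one cell, and the boundary of each cell consists of arcs of the circles.

Fix a cell, and let $n_i$ be the sum of $\nu_i(\zeta)$ over it. Then $|n_i|\le m$, and the residue theorem gives $|\sqrt2n_1-n_2|\le m^{-2}$. The integer $2n_1^2-n_2^2$ thus has absolute value at most $3/m$, so it is zero. Since $\sqrt2$ is irrational, $n_1=0$. We have shown that
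$$\sum_{\zeta\in\text{cell}}\nu_1(\zeta)=0\qquad\text{for every cell.} \tag{17}$$

**Step 4: The limit is rational.** For $\zeta$ in a cell, let $\xi(\zeta)$ be the center of the disc defining that cell. By (17), for real $x$,
$$\log|R_1(x)|=\text{const}+\sum_{\zeta\text{ in a cell}}\nu_1(\zeta)\log\left|\frac{x-\zeta}{x-\xi(\zeta)}\right|+\sum_{\zeta\text{ in no cell}}\nu_1(\zeta)\log\left|1-\frac x\zeta\right| .$$
Recall that $\sum_\zeta|\nu_1(\zeta)|\le2m$.

The inequality $\log(1+u)\le\sqrt u$ gives
$$\left|\log\left|\frac{x-\zeta}{x-\xi}\right|\right|\le|\zeta-\xi|^{1/2}\big(|x-\zeta|^{-1/2}+|x-\xi|^{-1/2}\big).$$
So the cells of small discs together contribute $O(m\cdot m^{-3/2})$ in $L^1$.

Now discard the points $x$ within distance $\sqrt\varrho$ of some $\xi_l$. Their measure tends to zero. Every remaining logarithm has the form $\log|1-u|$ with $|u|\le4\sqrt\varrho$. Here $u=(\zeta-\xi_l)/(x-\xi_l)$ for the cell of a large disc, and $u=x/\zeta$ with $|\zeta|>m^\lambda$ for a point in no cell.

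Let $L=\lceil4/\lambda\rceil$, and replace each such logarithm by $-\operatorname{Re}\sum_{i=1}^Lu^i/i$. The total error is $O(m\varrho^{L/2})=O(1/m)$. The result, including the constant, is a real rational function of $x$. Its poles have order at most $L$ and lie among $\xi_l$, $\bar\xi_l$ and $\infty$. Its degree is thus at most $k_0:=\lceil(8/\lambda+1)L\rceil$.

Since $\log|R_1|\to g$ almost everywhere, $g$ is a limit in measure of rational functions $P_m/Q_m$ of degree at most $k_0$. Normalize $[P_m]+[Q_m]=1$. Pass to a subsequence along which the coefficients converge and $P_m/Q_m\to g$ almost everywhere. The limits satisfy $Qg=P$ almost everywhere and $[P]+[Q]=1$. Hence $Q\ne0$ and $g=P/Q$.

**Step 5: Higher dimensions.** We show by induction on $d$ that $(*)$ implies rationality. Write $x=(z,x')$. By Fubini's theorem, $(*)$ passes to almost every slice. So $g(\cdot,x')$ is rational of degree at most $k_0$ for almost every $x'$. By induction, $g(z,\cdot)$ is rational for almost every $z$.

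Let $u_1,\dots,u_{2k_0+2}$ denote the functions
$$1,\ z,\ \dots,\ z^{k_0},\ g,\ zg,\ \dots,\ z^{k_0}g,$$
and put $\Gamma_k(z_1,\dots,z_k,x')=\det[u_i(z_l,x')]_{i,l\le k}$. The degree bound shows that $\Gamma_{2k_0+2}=0$ almost everywhere. Let $k$ be the smallest index for which $\Gamma_k=0$ almost everywhere. Vandermonde determinants are nonzero almost everywhere, so $k\ge k_0+2$.

By Fubini's theorem, we can fix $z_1,\dots,z_{k-1}$ so that

- each $g(z_l,\cdot)$ is rational;
- $\Gamma_{k-1}(z_1,\dots,z_{k-1},\cdot)$ is not almost everywhere zero;
- $\Gamma_k(z_1,\dots,z_{k-1},z,x')=0$ for almost every $(z,x')$.

Expanding the last determinant along its final column gives $\sum_{i\le k}c_i(x')u_i(z,x')=0$ almost everywhere. The $c_i$ are rational, and $c_k=\Gamma_{k-1}\not\equiv0$. This is a linear equation for $g$ with rational coefficients, in which the coefficient of $g$ is not identically zero. Hence $g$ is rational almost everywhere. ∎
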